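# The Hessian Spectrum Determines How Much Forward-Pass Error Zeroth-Order Convex Optimization Can Tolerate

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order (ZO) methods adapt a model using forward passes alone. On quantized hardware these passes carry errors that averaging cannot remove. Known tight tolerances for such errors vanish as the dimension grows, although the losses met in adaptation have nearly low-rank Hessians. We determine the tolerance for every Hessian spectrum in the convex case.

Suppose the $i$-th Hessian eigenvalue is at most $\lambda_i$ at every point, a minimizer lies within distance $R$, and each returned value has an arbitrary error of size at most $\Delta$. For $\Delta\le\varepsilon/400$ and $\lambda_1R^2\ge2000\varepsilon$, reaching accuracy $\varepsilon$ takes $\exp(\Theta(\kappa))$ forward passes, where
$$\kappa=\sum_i\min\Big\{\frac{\Delta}{\varepsilon},\ \frac{\lambda_iR^2\Delta^2}{\varepsilon^3}\Big\}.$$
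The bounds agree up to absolute constants in the exponent and a factor polynomial in $R^2\sum_i\lambda_i/\varepsilon$. Neither involves the ambient dimension. The upper bound uses a curvature-aware sampler that stores four vectors and no curvature estimate. The lower bound holds for all randomized algorithms.

## 1. Introduction

Test-time adaptation (TTA) updates a trained model on the data it meets after deployment [2]. Small devices may have no memory for backpropagation (BP), and they often run the network in low precision. Forward-only adaptation is attractive in this setting [3].

The CAZO method of Zhang et al. [1] builds on the observation that the adaptation loss has a nearly low-rank Hessian with a slowly moving principal subspace. It shapes its Gaussian perturbations by an estimate of inverse curvature. The method remains effective on 8-bit and 6-bit models, and its accuracy drops when the perturbation radius is too small or too large. Its analysis, however, assumes exact loss values.

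These observations raise a basic question: *how precise must a forward pass be, and how much precision does low-rank curvature save?* A small perturbation is lost in the rounding error, while a large one is biased by the stiff directions. Curvature-aware sampling should ease this conflict. But the existing tight theory of inexact convex optimization [11, 13] is stated in terms of the dimension and cannot express such a gain.

We answer the question for convex losses with worst-case bounded errors. The answer is governed by the effective dimension $n(\mu)=\sum_i\min\{1,\lambda_i/\mu\}$, through
$$\kappa=\frac{\Delta}{\varepsilon}\;n\Big(\frac{\varepsilon^2}{\Delta R^2}\Big).\tag{1}$$
The damping level in (1) exceeds the usual level $\varepsilon/R^2$ by the factor $\varepsilon/\Delta$. Thus many directions that matter for optimization cost almost no precision.

Our contributions are as follows.

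- **A dimension-free algorithm.** For convex losses with a pointwise spectral bound and $\Delta\le\varepsilon/400$, we reach accuracy $\varepsilon$ with $\mathrm{poly}(N)\,e^{O(\kappa)}$ passes, where $N=R^2\sum_i\lambda_i/\varepsilon$. The eigenvectors may vary arbitrarily, and the Hessian need not be Lipschitz.
- **A matching exponent for every spectrum.** If $\Delta\le2\varepsilon$ and $\lambda_1R^2\ge2000\varepsilon$, every algorithm needs $e^{\Omega(\kappa)}$ passes once $\kappa$ exceeds an absolute constant. This holds even when one fixed matrix dominates all the Hessians.
- **The gain from curvature awareness.** Isotropic smoothing at any fixed radius can stall at error of order $\Delta^{2/3}$, even for a rank-one Hessian. For $\lambda_i=i^{-a}$ with $a>1$, $R=1$ and large dimension, the best error attainable with polynomially many passes is $\Delta^{(a+1)/(a+2)}$, up to logarithms.

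These are results about oracle complexity. The polynomial factor is too large for practical use. We do not analyze CAZO itself or nonconvex entropy losses.

## 2. Related work

### 2.1. Curvature in Forward-Only Adaptation

MeZO [4] explains ZO fine-tuning through a matrix of low effective rank that dominates the Hessian. HiZOO [5] and CAZO [1] adapt a diagonal perturbation covariance. Shu and Zhu [9] study the geometry of queries under quantization.

Yue et al. [6] prove rates in terms of the Hessian eigenvalues. They allow adversarial errors, but their bound on the effect of these errors depends on the dimension. Akiyama [7] obtains dimension-free rates under a pointwise trace-norm bound with mean-zero noise. Peng et al. [8] give lower bounds under a trace budget with exact values.

### 2.2. BP-Free Methods with Inexact Values

Belloni et al. [11], building on sampling of nearly log-concave functions [10], tolerate errors of order $\varepsilon/d$ in dimension $d$. Singer and Vondrák [12] prove superpolynomial lower bounds.

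The closest work is that of Risteski and Li [13]. For Lipschitz convex functions, they identify the polynomial-time threshold $\max\{\varepsilon^2/\sqrt d,\varepsilon/d\}$ up to logarithms. For a flat spectrum, our condition $\kappa\lesssim1$ is the smooth counterpart of theirs. Loginov et al. [14] study admissible noise for highly smooth functions. To our knowledge, no earlier work gives the tolerance for a general spectrum, or the exponent of the cost above that tolerance.

Several of our tools come from earlier work. The outer iteration is that of Entropy-SGD [15]. The inner chain is preconditioned Crank–Nicolson [16], and its analysis follows Andrieu et al. [17]. Trace bounds give dimension-free Langevin guarantees in [18]. The divergence of a projection serves as an effective dimension in [19]. Our lower bound adapts the hidden direction and convex envelope of [12, 13].

## 3. Preliminaries on Zeroth-Order Optimization

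Fix $\lambda_1\ge\dots\ge\lambda_d\ge0$ and $R,\varepsilon,\Delta>0$. Write
$$\tau_r=\sum_{i>r}\lambda_i,\qquad\tau=\tau_0,\qquad N=\tau R^2/\varepsilon.$$
Throughout, $Z$ is a standard Gaussian vector, and $c,C$ are positive absolute constants.

**Assumption 1 (Pointwise spectrum).** The loss $f:\mathbb R^d\to\mathbb R$ is convex and $C^2$. For all $x$ and $i$, the $i$-th largest eigenvalue of $\nabla^2f(x)$ is at most $\lambda_i$.

**Assumption 2 (Radius).** The minimum $f^*$ is attained at some $x^*$ with $\|x^*\|\le R$.

**Assumption 3 (Precision).** A forward pass at $x$ returns $\tilde f(x)$, where $\tilde f$ is a Borel function with $|\tilde f-f|\le\Delta$ everywhere.

An algorithm knows the parameters, may be randomized and adaptive, and may query anywhere. Let $Q$ be the smallest number of passes that, for every such pair $(f,\tilde f)$, yields $\hat x$ with $f(\hat x)-f^*\le\varepsilon$ with probability at least $2/3$.

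The standard estimator [20] with radius $s$ is
$$\frac{\tilde f(x+sZ)-\tilde f(x-sZ)}{2s}\,Z.$$
Its mean is $\nabla\tilde f_s(x)$, where $\tilde f_s(x)=\mathbb E\tilde f(x+sZ)$. Averaging more perturbations leaves this mean unchanged, so it cannot remove the following obstruction.

**Proposition 1 (Isotropic smoothing).** *Let $\lambda=(L,0,\dots,0)$ and $\Delta\le LR^2$. For every $s>0$ there is a pair satisfying Assumptions 1–3 such that the origin is a local minimizer of $\tilde f_s$, while*
$$f(0)-f^*\ge(LR^2\Delta^2)^{1/3}/338.$$

For this spectrum, Theorem 1 below reaches accuracy $400\Delta$ with polynomially many passes.

## 4. Methodology

### 4.1. Properties of Gibbs Perturbations

We shape the perturbation law by the loss itself. Given a damping $\mu$ and a temperature $T$, put $s^2=T/\mu$ and define
$$\pi_x(dy)\propto\exp\Big(-\frac{f(y)}T-\frac{\|y-x\|^2}{2s^2}\Big)dy.\tag{2}$$
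Define $\tilde\pi_x$ in the same way from $\tilde f$.

For a quadratic with Hessian $H$, the law $\pi_x$ is Gaussian with covariance $T(H+\mu I)^{-1}$. This is the damped inverse-curvature law that curvature-aware methods try to imitate.

For a general loss the difficulty is that an average of low-rank Hessians can have full rank. The next inequality avoids averaging Hessians.

**Lemma 1 (Pointwise effective dimension).** *Let $g$ be convex and $C^2$, and suppose the $i$-th largest eigenvalue of $\nabla^2g$ is at most $\gamma_i<\infty$ everywhere. If $\nu(dy)\propto e^{-g(y)-\|y\|^2/2}dy$, then*
$$\mathbb E_\nu\big[\langle\nabla g(y),y\rangle+g(y)-g(0)\big]\le2\sum_i\min\{1,2\gamma_i\}.$$

Each stiff direction contributes at most $2$, however large its curvature.

### 4.2. Curvature-Aware Optimization with Inexact Passes

The method moves its center toward samples from $\tilde\pi_x$. It uses the parameters
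$$\mu=\frac{\varepsilon^2}{320^2\Delta R^2},\qquad T=\frac{\varepsilon}{480\max\{1,n(\mu)\}},\qquad t=\frac{8R^2}\varepsilon,$$
$$K=\lceil560N\mu t\rceil,\qquad\eta=\frac{\mu t}K,\qquad B=\max\Big\{1,\frac\tau\mu,\frac{100KN\varepsilon}T\Big\}.\tag{3}$$

**Algorithm 1.** Set $x_0=0$. For $k=0,\dots,K-1$:

1. Draw $u\sim\mathcal N(0,I)$.
2. Repeat the following $J$ times. With probability $1/2$, do nothing. Otherwise propose $u'=\sqrt{1-\sigma^2}\,u+\sigma Z$, where $\sigma^2=1/(4B)$, and accept it with probability
$$\min\big\{1,\ e^{(\tilde f(x_k+su)-\tilde f(x_k+su'))/T}\big\}.$$
3. Set $y_k=x_k+su$ and $x_{k+1}=(1-\eta)x_k+\eta y_k$.

Output $\hat x=K^{-1}\sum_{k<K}y_k$.

Here $J$ is given by Lemma 3 with $\zeta=1/(10K)$. The stored vectors are the center, the running average, $u$ and $u'$.

## 5. Convergence analysis

Both lemmas below hold under Assumptions 1–3. The first says that the mean of $\tilde\pi_x$ supplies an approximate subgradient. The error in its slope is of order $\sqrt{\mu\Delta}$, whatever the dimension.

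**Lemma 2 (Estimation error).** *Let $\tilde m$ be the mean of $\tilde\pi_x$. For all $x,z\in\mathbb R^d$,*
$$\mathbb E_{\tilde\pi_x}f-f(z)\le\mu\langle x-\tilde m,x-z\rangle+2\sqrt{\mu\Delta}\,\|x-z\|+5\Delta+6Tn(\mu).$$

**Lemma 3 (Sampling cost).** *Let $B\ge\max\{1,\tau/\mu,(f(x)-f^*)/T\}$ and $\zeta\in(0,1)$. With $J=\lceil Ce^{9\Delta/T}B^3/\zeta\rceil$, steps 1–2 at center $x$ produce a point $x+su$ whose law is within total variation $\zeta$ of $\tilde\pi_x$.*

Lemma 2 calls for $\mu\approx\varepsilon^2/(\Delta R^2)$ and $T\approx\varepsilon/n(\mu)$. Lemma 3 then charges $e^{O(\Delta/T)}$, which is the source of (1).

**Theorem 1 (Upper bound).** *Under Assumptions 1–3, if $\Delta\le\varepsilon/400$, then*
$$Q\le C(1+N)^{14}e^{C\kappa}.$$

**Theorem 2 (Lower bound).** *Under Assumptions 1–3, if $\Delta\le2\varepsilon$ and $\lambda_1R^2\ge2000\varepsilon$, then*
$$Q+1\ge\tfrac17e^{c\kappa}.$$
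*This remains true if $f$ must satisfy $\nabla^2f(x)\preceq H$ for all $x$, for some fixed matrix $H$ whose $i$-th eigenvalue is at most $\lambda_i$.*

Some condition on $\lambda_1$ is needed, because the origin is already $\varepsilon$-optimal when $\lambda_1R^2\le2\varepsilon$.

The last sentence of Theorem 2 separates the two observations of [1]. In this model, low rank determines the exponent. Fixing the directions of curvature changes it by at most a constant factor.

All proofs are in the supplementary material.

## 6. Consequences for Quantized Models

The theorems can be read as a formula for the best accuracy at a given precision and budget.

**Corollary 1 (Accuracy floor).** *Under Assumptions 1–3, for a budget of $q\ge C$ passes, put*
$$E_q=\min_{0\le r\le d}\Big\{\frac{r\Delta}{\log q}+\Big(\frac{\tau_rR^2\Delta^2}{\log q}\Big)^{1/3}\Big\}.$$

*(a) Accuracy $\varepsilon$ is attainable if $\varepsilon\ge C(\Delta+E_q)$ and $q\ge(1+N)^{15}$.*

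*(b) It is unattainable if $\Delta/2\le\varepsilon\le\min\{cE_q,\lambda_1R^2/2000\}$.*

The table evaluates $E_q$ for small $\Delta$, omitting constants and powers of $\log q$. The last two rows take $d$ large.

| Spectrum | Accuracy floor |
|---|---|
| $\lambda_i=L$ for all $i\le d$ | $\min\{d\Delta,\ (dLR^2\Delta^2)^{1/3}\}$ |
| $r$ outliers of any size, tail trace $\tau_r$ | at most $r\Delta+(\tau_rR^2\Delta^2)^{1/3}$ |
| $\lambda_i=Li^{-a}$, $a>1$ | $(LR^2)^{1/(a+2)}\Delta^{(a+1)/(a+2)}$ |
| $\lambda_i=L2^{-i}$ | $\Delta\log(LR^2/\Delta)$ |

For a power law, each additional correct bit of the returned loss buys $(a+1)/(a+2)$ bits of accuracy. In the worst case, isotropic smoothing at a fixed radius gains at most $2/3$ of a bit.

We model quantization as an arbitrary bounded error. A particular rounding rule may have structure that an algorithm can exploit, and Theorem 2 does not rule this out.

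## 7. Conclusion

For convex losses, the cost of inexact forward passes is governed by one effective dimension, evaluated at a damping level set by the precision. Curvature-aware sampling attains the optimal exponent up to a constant factor, using only a pointwise spectral bound and linear memory. It remains open whether an adaptive Gaussian sampler can reach the same tolerance at a practical polynomial cost.

# Supplementary Material

## A. Standard Facts

**(F1)** If $g$ is $C^2$ with bounded Hessian and $\operatorname{tr}\nabla^2g\le B$, then $\mathbb Eg(x+sZ)\le g(x)+Bs^2/2$. This follows from Itô's formula.

**(F2)** Let $\pi\propto e^{-U}$ with $\nabla^2U\succeq I/s^2$. Then $W_2(\pi',\pi)^2\le2s^2\,\mathrm{KL}(\pi'\|\pi)$ for every law $\pi'$ [21, 22]. Also $\operatorname{Var}_\pi h\le s^2\,\mathbb E_\pi\|\nabla h\|^2$ for Lipschitz $h$ [23]. For Gaussian $\pi$, the coordinatewise monotone coupling of [21] achieves the first bound, and it depends measurably on parameters.

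**(F3)** $\mathbb E_{\pi'}h\le\mathrm{KL}(\pi'\|\pi)+\log\mathbb E_\pi e^h$. This is the Gibbs variational inequality.

**(F4)** For a reversible chain with stationary law $\nu$, let $\mathcal Q(S,S^c)$ be the stationary probability of a step from $S$ to $S^c$. Its conductance is
$$\Phi=\inf_S\frac{\mathcal Q(S,S^c)}{\min\{\nu(S),\nu(S^c)\}}.$$
If the chain is lazy and its initial law has density at most $M$ relative to $\nu$, then its total variation distance from $\nu$ after $j$ steps is at most $\sqrt M(1-\Phi^2/2)^j$ [24].

## B. Convergence Analysis of Algorithm 1

### Proof of Lemma 1

Let $p=p(y)$ minimize $\frac12g(2p)+\frac12\|p-y\|^2$, and put
$$v(y)=y-p=\nabla g(2p).$$
The map $p\mapsto p+\nabla g(2p)$ is a $C^1$ diffeomorphism. Hence $Dv=I-(I+2\nabla^2g(2p))^{-1}$, and
$$\operatorname{div}v\le\sum_i\min\{1,2\gamma_i\}.$$

Both $v$ and $\nabla g$ grow at most linearly, and $\nu$ has Gaussian tails. Integration by parts therefore gives
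$$\mathbb E_\nu\operatorname{div}v=\mathbb E_\nu\langle\nabla g(y)+y,v\rangle.$$

By convexity,
$$\begin{aligned}\langle\nabla g(y),v\rangle&=\tfrac12\langle\nabla g(y),y\rangle+\tfrac12\langle\nabla g(y),y-2p\rangle\\&\ge\tfrac12\langle\nabla g(y),y\rangle+\tfrac12\big(g(y)-g(2p)\big),\\ \langle y,v\rangle&=\|v\|^2+\langle p,\nabla g(2p)\rangle\ge\tfrac12\big(g(2p)-g(0)\big).\end{aligned}$$
Add the two inequalities. The terms $g(2p)$ cancel, and taking expectations proves the lemma. ∎

### Proof of Lemma 2

Write $n=n(\mu)$. Let $m$ be the mean of $\pi_x$, put $a=\mu(x-m)$, and define
$$g(y)=\frac{f(m+sy)-f(m)-s\langle a,y\rangle}T.$$
In the coordinate $y$, the law $\pi_x$ becomes $\nu\propto e^{-g-\|y\|^2/2}$. This law has mean zero, so integration by parts gives $\mathbb E_\nu\nabla g=0$. Also $g(0)=0$, and Lemma 1 applies with $\gamma_i=\lambda_i/\mu$.

*An affine minorant.* Jensen's inequality gives $\mathbb E_\nu g\ge0$. For any $y'$, convexity and Lemma 1 give
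$$g(y')\ge\mathbb E_\nu\big[g(y)+\langle\nabla g(y),y'-y\rangle\big]\ge2\,\mathbb E_\nu g-4n\ge-4n.$$
Equivalently, for all $z$,
$$f(z)\ge f(m)+\langle a,z-m\rangle-4Tn.\tag{4}$$

*An exponential moment.* For $\beta\in[1/2,1]$, let $\nu_\beta\propto e^{-\beta g-\|y\|^2/2}$. Apply Lemma 1 to $\beta g$ and use $\langle\nabla g(y),y\rangle\ge g(y)$. This gives
$$\mathbb E_{\nu_\beta}g\le\sum_i\min\{1/\beta,\ 2\lambda_i/\mu\}\le2n.$$
Differentiating the logarithm of the normalizing constant in $\beta$, we obtain
$$\log\mathbb E_\nu e^{g/2}=\int_{1/2}^1\mathbb E_{\nu_\beta}g\,d\beta\le n.$$

*The inexact law.* The density of $\tilde\pi_x$ relative to $\pi_x$ is at most $e^{2\Delta/T}$. So $\mathrm{KL}(\tilde\pi_x\|\pi_x)\le2\Delta/T$. Put $e=\tilde m-m$. Then (F3) with $h=g/2$ gives the first bound below, and (F2) gives the second:
$$\mathbb E_{\tilde\pi_x}f\le f(m)+\langle a,e\rangle+4\Delta+2Tn,\qquad\|e\|^2\le4\Delta/\mu.\tag{5}$$

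Subtracting (4) from (5),
$$\mathbb E_{\tilde\pi_x}f-f(z)\le\langle a,\tilde m-z\rangle+4\Delta+6Tn.$$
Finally, with $b=x-\tilde m$,
$$\begin{aligned}\langle a,\tilde m-z\rangle&=\mu\langle b+e,\,x-z-b\rangle\\&\le\mu\langle b,x-z\rangle+\mu\|e\|\,\|x-z\|+\mu\|e\|^2/4.\end{aligned}$$
The bound on $\|e\|$ in (5) completes the proof. ∎

### Proof of Lemma 3

Put $g(u)=(f(x+su)-f^*)/T$, define $\tilde g$ likewise from $\tilde f$, and let $b=\Delta/T$. Then
$$g\ge0,\qquad g(0)\le B,\qquad\operatorname{tr}\nabla^2g\le B,\qquad|\tilde g-g|\le b.$$
Let $\gamma$ be the standard Gaussian law, and let $\nu\propto e^{-g}\gamma$ and $\tilde\nu\propto e^{-\tilde g}\gamma$. The proposal is reversible for $\gamma$. We first study the non-lazy chain $P$ that uses the exact function $g$.

*Acceptance.* Write $\rho=\sqrt{1-\sigma^2}$. Convexity gives
$$g(\rho u)\le g(u)+\sigma^2g(0)\le g(u)+\tfrac14.$$
The remainder $g(\rho u+\sigma Z)-g(\rho u)-\sigma\langle\nabla g(\rho u),Z\rangle$ is nonnegative, and its mean is at most $1/8$ by (F1). The linear term is nonpositive with probability at least $1/2$.

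Thus $g(u')\le g(u)+5/4$ with probability at least $3/8$. From every $u$, the acceptance probability is at least $\frac38e^{-5/4}>1/10$.

*Overlap.* Let $\|u_1-u_2\|\le\sigma/10$, ordered so that $g(u_1)\le g(u_2)$. The two proposal laws differ by at most $1/20$ in total variation. Any proposed point is accepted from $u_2$ with at least the probability that it is accepted from $u_1$. Hence $P(u_1,\cdot)$ and $P(u_2,\cdot)$ share mass at least $1/20$.

*Conductance.* Given $S$, let
$$S_1=\{u\in S:P(u,S^c)<1/40\},\qquad S_2=\{u\notin S:P(u,S)<1/40\},$$
and let $S_3$ be the remaining set. The overlap bound shows that $S_1$ and $S_2$ are at distance at least $\sigma/10$. Reversibility gives $\mathcal Q(S,S^c)\ge\nu(S_3)/80$.

Put $p=\min\{\nu(S),\nu(S^c)\}$. If $\nu(S_3)<p/2$, then $\nu(S_1)\nu(S_2)\ge p/8$. In that case, apply the variance bound of (F2) to $\min\{1,10\operatorname{dist}(\cdot,S_1)/\sigma\}$ to get
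$$\nu(S_3)\ge(\sigma/10)^2\,\nu(S_1)\nu(S_2).$$
In either case $\nu(S_3)\ge\sigma^2p/800$, so $P$ has conductance at least $c/B$.

*Inexact values.* Off the diagonal, the stationary flow of $P$ is the Gaussian proposal flow multiplied by
$$\frac{\min\{e^{-g(u)},e^{-g(u')}\}}{\mathbb E_\gamma e^{-g}}.$$
Replacing $g$ by $\tilde g$ multiplies this flow by at least $e^{-2b}$, and it multiplies the mass of any set by at most $e^{2b}$. The lazy chain of Algorithm 1 therefore has conductance at least $ce^{-4b}/B$.

*Initialization.* By (F1), $\mathbb E_\gamma g\le2B$. So $g\le4B/\zeta$ outside a set of $\gamma$-measure at most $\zeta/2$. Also $d\gamma/d\tilde\nu\le e^{g+2b}$. Thus $\gamma$ is within total variation $\zeta/2$ of a law whose density relative to $\tilde\nu$ is at most $2e^{4B/\zeta+2b}$.

By (F4), $Ce^{8b}B^2(B/\zeta+b)$ steps suffice. This is at most the stated $J$. ∎

### Proof of Theorem 1

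If $N<1$, output the origin. Otherwise, if $\Delta<\varepsilon/\max\{400,\sqrt N\}$, increase $\Delta$ to that value. The new $\kappa$ is at most $1$, because $\kappa\le N(\Delta/\varepsilon)^2$. We may therefore assume
$$N\ge1,\qquad400\le\varepsilon/\Delta\le\max\{400,\sqrt N\}.$$
The parameters (3) then satisfy $n(\mu)\le\tau/\mu\le256N$ and $\eta\le1/(560N)$.

*Separating the Gaussian noise.* First suppose that each $y_k$ has exactly the law $\tilde\pi_{x_k}$. The step $y_k-x_k$ has length of order $s\sqrt d$, so a direct potential argument would depend on $d$. We instead move the Gaussian part of the step into the comparator.

By Jensen's inequality and (F1),
$$\mathrm{KL}\big(\tilde\pi_x\,\|\,\mathcal N(x,s^2I)\big)\le\frac{\mathbb E\tilde f(x+sZ)-\mathbb E_{\tilde\pi_x}\tilde f}T\le\frac{f(x)-f^*+\tau s^2/2+2\Delta}T.$$
By (F2), on an enlarged probability space we can write $y_k-x_k=sZ_k+v_k$. Given the past, $Z_k$ is standard Gaussian, $v_k$ has mean $\tilde m_k-x_k$, and
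$$\frac\mu2\,\mathbb E\big[\|v_k\|^2\mid\text{past}\big]\le f(x_k)-f^*+\frac{\tau s^2}2+2\Delta.\tag{6}$$
Here $\tilde m_k$ is the mean of $\tilde\pi_{x_k}$. The $Z_k$ are independent, and they are used only in the analysis.

Define
$$z_k=x^*+\eta s\sum_{j<k}Z_j,\qquad D_k=x_k-z_k.$$
Then $\|D_0\|\le R$ and $D_{k+1}=D_k+\eta v_k$. By (F1), for $k\le K$,
$$\mathbb Ef(z_k)-f^*\le\tau\eta^2s^2K/2=4\eta NT\le\varepsilon/80.\tag{7}$$

*Descent.* Let $r_k=\mathbb Ef(y_k)-f^*\ge0$. Expand $\|D_{k+1}\|^2$ and apply Lemma 2 with $z=z_k$. This gives
$$\mathbb E\|D_{k+1}\|^2\le\mathbb E\|D_k\|^2-\frac{2\eta}\mu(r_k-e_k),\tag{8}$$
where
$$e_k=\big(\mathbb Ef(z_k)-f^*\big)+2\sqrt{\mu\Delta}\,\mathbb E\|D_k\|+5\Delta+6Tn(\mu)+\frac{\eta\mu}2\mathbb E\|v_k\|^2.$$

Suppose $\mathbb E\|D_k\|^2\le4R^2$. By (3) and (7), each of the first four terms is at most $\varepsilon/80$. For the last term, smoothness and $\|\nabla f\|^2\le2\lambda_1(f-f^*)$ give
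$$\mathbb Ef(x_k)-f^*\le2\big(\mathbb Ef(z_k)-f^*\big)+\lambda_1\mathbb E\|D_k\|^2\le5N\varepsilon.\tag{9}$$
Also $\tau s^2/2\le128NT\le N\varepsilon$ and $2\Delta\le N\varepsilon$. So (6) bounds the last term by $7\eta N\varepsilon\le\varepsilon/80$. Hence $e_k\le\varepsilon/16$.

Since $\eta K/\mu=t$, induction in (8) shows that for all $k\le K$,
$$\mathbb E\|D_k\|^2+\frac{2\eta}\mu\sum_{j<k}r_j\le R^2+\frac{2t\varepsilon}{16}=2R^2.$$
This closes the induction. At $k=K$ it gives $K^{-1}\sum_kr_k\le\varepsilon/8$. By convexity and Markov's inequality, the output fails with probability at most $1/8$.

*Approximate samples.* By (9), with probability at least $19/20$ all centers of the exact process satisfy $f(x_k)-f^*\le100KN\varepsilon$. At such centers, Lemma 3 couples the algorithm to the exact process with failure probability at most $1/(10K)$ per iteration. The total failure probability is at most
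$$\tfrac18+\tfrac1{20}+\tfrac1{10}<\tfrac13.$$

*Cost.* We have $K=O(N^{3/2})$ and $B=O(KN^2)$. Since $n(\mu)\le320^2\,n(\varepsilon^2/(\Delta R^2))$, we also have $\Delta/T\le2+C\kappa$. The number of passes is
$$O(KJ)=O\big(K^2B^3e^{9\Delta/T}\big)\le CN^{14}e^{C\kappa}.\qquad∎$$

## C. Proof of Theorem 2

We hide a deep well at a random point. The loss outside a narrow cone will be within $\Delta$ of a function that does not depend on that point.

**Coordinates.** Put
$$\mu_*=\frac{\varepsilon^2}{\Delta R^2},\qquad\ell_i=\tfrac12\min\{\lambda_{i+1},\mu_*\}\quad(i<d),\qquad\ell=\sum_i\ell_i.$$
Let $\kappa'=2\Delta\ell/(\varepsilon\mu_*)$, so that $\kappa'\ge\kappa-2$. If $\ell=0$, the claim is trivial. Otherwise use only the coordinates with $\ell_i>0$, and set $y_i(x)=x_i\sqrt{\ell_i/(10\varepsilon)}$.

For independent uniform signs $\xi_i$, define
$$w_i=\xi_iR\sqrt{\ell_i/\ell},\qquad\beta=y(w),\qquad\alpha_i=\frac{\xi_i}R\sqrt{1000\varepsilon/\ell}.$$
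Set the other coordinates of $w$ to zero. Then
$$\|w\|=R,\qquad\langle\alpha,y(x)\rangle=10\langle w,x\rangle/R^2,\qquad\langle\alpha,\beta\rangle=10.$$

Put $\theta=\Delta/(20\varepsilon)\le1/10$. Call $y$ *typical* if
$$|\langle\alpha,y\rangle|\le\theta\|y\|\qquad\text{and}\qquad|\langle\beta,y\rangle|\le\|y\|.$$
Direct substitution gives $\theta^2/(2\alpha_i^2)=\kappa'/(1.6\cdot10^6)$ and $\max_i\beta_i^2\le1/(20\kappa')$. By Hoeffding's inequality, every fixed $y$ satisfies
$$\mathbb P(y\text{ is not typical})\le4\exp\big(-\kappa'/(1.6\cdot10^6)\big).\tag{10}$$

**A slope that disappears far from the origin.** Fix a smooth $\psi$ with $\psi=0$ on $(-\infty,0]$, $\psi'=1$ on $[1,\infty)$, and $0\le\psi''\le2$. Let $h(y)=\sqrt{4+\|y\|^2}$, and define
$$\varphi(y)=\tfrac12\|y\|^2+\psi\big(8-\langle\alpha,y\rangle-h(y)\big),$$
$$\varphi_0(y)=\tfrac12\|y\|^2+\psi\big(8-h(y)\big).$$
Since $\|\nabla h\|\le1$ and $0\preceq\nabla^2h\preceq I/2$, we have
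$$\varphi\ge0,\qquad I/2\preceq\nabla^2\varphi\preceq A:=5(I+\alpha\alpha^\top).$$

For typical $y$,
$$|\varphi(y)-\varphi_0(y)|\le9\theta.\tag{11}$$
Indeed, $\psi$ is $1$-Lipschitz, and both of its arguments are negative when $\|y\|\ge9$.

**The well.** Let $W(y)=-1+\frac12(y-\beta)^\top A(y-\beta)$. Its convex conjugate is
$$W^*(a)=1+\langle a,\beta\rangle+\tfrac12a^\top A^{-1}a.$$
Define $F=(\max\{\varphi^*,W^*\})^*$. Both $\varphi^*$ and $W^*$ are strongly convex with matrix $A^{-1}$, and so is their maximum. Hence $F$ is convex and smooth with matrix bound $A$, and $F\le\min\{\varphi,W\}$.

We have $W^*(0)=1>0\ge\varphi^*(0)$, and both conjugates are continuous. So $W^*$ attains the maximum near $a=0$, and $F=W$ near $\beta$.

We claim that $F(y)=\varphi(y)$ at every typical $y$. It suffices to prove $W^*(a)\le\varphi^*(a)$ for $a=\nabla\varphi(y)$, because then $F(y)\ge\langle a,y\rangle-\varphi^*(a)=\varphi(y)$.

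Write $z=8-\langle\alpha,y\rangle-h(y)$ and $p=\psi'(z)\in[0,1]$. Then $a=(1-p/h(y))\,y-p\alpha$, and
$$\langle a,\beta\rangle\le\|y\|-10p,\qquad\langle a,y\rangle\ge\|y\|^2-\|y\|-p\langle\alpha,y\rangle,$$
$$\varphi(y)\le\tfrac12\|y\|^2+pz,\qquad\tfrac12a^\top A^{-1}a\le\tfrac1{10}(\|y\|^2+1).$$
The third inequality uses $\psi(z)\le z\psi'(z)$. The fourth uses
$$(v+p'\alpha)^\top(I+\alpha\alpha^\top)^{-1}(v+p'\alpha)\le\|v\|^2+p'^2,$$
which follows from Cauchy–Schwarz.

Since $\varphi^*(a)=\langle a,y\rangle-\varphi(y)$ and $h\ge2$, these four bounds give
$$W^*(a)-\varphi^*(a)\le1.1+2\|y\|-0.4\|y\|^2-4p.$$
The right side is negative when $\|y\|\ge6$. When $\|y\|\le6$, we have $z\ge8-0.6-\sqrt{40}>1$. Then $p=1$, and the right side is at most $1.1+2.5-4<0$. This proves the claim.

**The instance.** Convolve $F$ with a smooth even probability density of sufficiently small support. The result $F_1$ is smooth and satisfies
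$$0\le F_1-F\le\theta,\qquad0\preceq\nabla^2F_1\preceq A,\qquad\nabla F_1(\beta)=0.$$
Set $f(x)=2\varepsilon F_1(y(x))$. It is minimized at $w$, with $f^*\le-1.8\varepsilon$. Moreover,
$$\nabla^2f\preceq H:=\operatorname{diag}(\ell_1,\dots,\ell_{d-1},0)+1000\,\varepsilon\,ww^\top/R^4.$$
The largest eigenvalue of $H$ is at most $\ell_1+1000\varepsilon/R^2\le\lambda_1$. By interlacing, its $(i+1)$-st eigenvalue is at most $\ell_i\le\lambda_{i+1}$. So Assumptions 1 and 2 hold, with a fixed dominating matrix.

Let $\tilde f(x)=2\varepsilon\varphi_0(y(x))$ when $y(x)$ is typical, and $\tilde f(x)=f(x)$ otherwise. By (11), $|\tilde f-f|\le20\varepsilon\theta=\Delta$, so Assumption 3 holds.

**Indistinguishability.** Run a $Q$-query algorithm on the function $2\varepsilon\varphi_0(y(\cdot))$, which does not depend on the signs. Its queries and its output are then independent of the signs.

If all these $Q+1$ points are typical, the run on $\tilde f$ is identical. The output then has $f(\hat x)\ge0>f^*+\varepsilon$. By (10), the success probability averaged over the signs is at most
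$$4(Q+1)\exp\big(-(\kappa-2)/(1.6\cdot10^6)\big).$$
This must be at least $2/3$, which proves the theorem. ∎

## D. Remaining Proofs

### Proof of Corollary 1

Because the $\lambda_i$ are nonincreasing,
$$\kappa=\min_{0\le r\le d}\Big\{\frac{r\Delta}\varepsilon+\frac{\tau_rR^2\Delta^2}{\varepsilon^3}\Big\}.$$
Let $M\ge1$.

If $\varepsilon\ge2ME_q$, the index $r$ attaining $E_q$ gives $\kappa\le(\log q)/M$. Since $(1+N)^{14}\le q^{14/15}$, Theorem 1 proves (a) for a large enough constant $M$.

If $\varepsilon\le E_q/(2M)$, then for each $r$ one of the two terms in the definition of $E_q$ is at least $M\varepsilon$. Hence $\kappa\ge M\log q$, and Theorem 2 proves (b) for a large enough constant $M$. ∎

### Proof of Proposition 1

Put $E=(LR^2\Delta^2)^{1/3}\le LR^2$ and $s_0=\sqrt{E/L}\le R$. Then $Es_0/R=\Delta$. Both examples depend only on $x_1$.

If $s\le s_0$, take
$$f(x)=\frac{E(x_1-R)^2}{4R^2},\qquad\tilde f(x)=f(x)+\frac{\sqrt e\,Es}{2R}\sin(x_1/s).$$
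The error is at most $\Delta$. Gaussian smoothing multiplies the sine by $e^{-1/2}$. So at the origin, $\tilde f_s$ has zero first derivative and positive second derivative in $x_1$. Here $f(0)-f^*=E/4$.

If $s>s_0$, take $\psi$ from Section C, and let $p=\mathbb E\psi'(sZ_1/s_0)\in[0.158,0.5]$. Let $\tilde f=f$ have derivative
$$\frac{Ls_0}{13}\Big(\frac{\psi'(x_1/s_0)}p-1\Big)$$
in $x_1$. This function is convex, has curvature at most $L$, and has a minimizer with $x_1\in(0,s_0)$. Its smoothing is convex and has zero gradient at the origin. Finally,
$$f(0)-f^*\ge\frac{\|\nabla f(0)\|^2}{2L}=\frac E{338}.\qquad∎$$
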